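# A Polynomial-Time Approach to Eliciting Gaussian Mixture Priors from Examples and Chosen Plausibility Questions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can an expert's plausibility judgments make a high-dimensional prior feasible to compute? We consider an expert who supplies independent examples and reports the density at points we choose. The reports have an unknown scale and a fresh, centered, finite-variance relative error. We prove that every mixture of $k$ nonsingular Gaussians in $\mathbb R^d$ can then be elicited to total variation error $\varepsilon$ with a number of requests and real arithmetic operations polynomial in $d$, $k$, $1/\varepsilon$ and the noise level. Nothing is assumed about weights, separation or conditioning. The result can be evaluated and sampled without the expert, although it is not itself a Gaussian mixture. We also show that the choice of questions matters. If one noisy report is given at each example and nowhere else, then polynomial-time elicitation would solve the continuous learning-with-errors problem, even for mixtures with a common covariance.

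## 1. Elicitation in High Dimension

In prior elicitation a *facilitator* questions an *expert* and turns the answers into a probability distribution [1]. An automated facilitator needs a family rich enough to describe the expert's belief, and a fitting procedure that finishes.

Gaussian mixtures meet the first requirement. They describe competing scenarios, each with its own correlations, and mixtures of conjugate densities are a classical way to approximate a general prior [2]. A mixture of $k$ Gaussians in $\mathbb R^d$ is determined to small total variation error by polynomially many examples [3].

The second requirement is the obstacle. From examples alone, statistical query algorithms need complexity $d^{\Omega(k)}$ when $d$ is large relative to $k$ [4]. A polynomial-time algorithm of any kind would contradict standard assumptions of lattice cryptography [5, 6]. We show that plausibility questions remove this obstacle.

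## 2. Examples and Plausibility Reports

Pitcan [7] proposed eliciting examples together with their approximate densities, and we use the reporting model of that paper, including its unknown scale. For regular families of fixed dimension, [7] finds the noise level below which least squares on the reports has smaller variance than maximum likelihood on the examples. It also observes that the placement of the questions affects precision. Its fits are computed by grid search. Our question is what reports, and their placement, do for computation.

Other forms of feedback have been studied as well. Jourdan and Flammarion [8] obtain faster parametric rates from deterministic quality labels. Mikkola, Acerbi and Klami [9] fit flexible multivariate beliefs to pairwise comparisons with diffusion models. These works do not address worst-case running time for mixtures.

For general Gaussian mixtures, the known algorithms that use examples alone have an exponent that grows with $k$ [10–12]. Polynomial time has been reached for identity covariances [13, 14]. Markov chains started at examples can sample a mixture given access to its score [15], but they need that access for every new draw. To our knowledge, no polynomial-time method was known for producing a stand-alone estimate of a general mixture from examples and density values, even exact ones.

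## 3. A Question-Based Approach to Elicitation

### 3.1 Proposed Protocol

We identify distributions with their densities. The expert's belief is

$$p=\sum_{l=1}^k w_lG_l,\qquad G_l=N(\mu_l,\Sigma_l),\quad \Sigma_l\succ0. \tag{1}$$

The facilitator may request an *example*, which is an independent draw from $p$. The facilitator may also ask a *question* at any $x\in\mathbb R^d$, and receives

$$z=c\,p(x)(1+\sigma\xi). \tag{2}$$

The scale $c>0$ is fixed and unknown. Given the past and the question, $\xi$ has mean zero and variance at most one. The facilitator knows $d$ and upper bounds $k$ and $\sigma$.

*Cost* counts requests and operations on real numbers: arithmetic, comparisons, elementary functions, and uniform or Gaussian draws. Eigendecomposition is charged polynomial cost. We do not track bit lengths.

## 4. Computational Analysis

### 4.1 Polynomial Time

**Theorem 4.1.** *There are an algorithm and an absolute constant $C$ with the following property. For every $p$ of the form (1), every expert satisfying (2) and every $\varepsilon\in(0,1/2)$, the algorithm has cost at most $(1+\sigma^2)(dk/\varepsilon)^C$. With probability at least $1-\varepsilon$ it returns a function $\hat p\ge0$ such that*

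$$\int|\hat p-p|\le\varepsilon .$$

*On this event, without further requests, $\hat p$ can be evaluated at cost $(dk/\varepsilon)^C$, and $\hat p/\int\hat p$ can be sampled at that expected cost.*

*Remark 4.2 (Scope).* The exponent is large, and the algorithm is not a practical interview. It estimates the density and does not recover the components. It also relies on (2) at every question, so it does not cover the additive error floor or the systematic compression of reports discussed in [7].

### 4.2 Must the questions be chosen? A comparison with reports at the examples

In the *continuous learning-with-errors* problem $\mathrm{CLWE}(\beta)$, one receives independent pairs $(X,\Theta)$ with $X\sim N(0,I_d)$ and must distinguish two cases:

- $\Theta$ is uniform modulo 1 and independent of $X$.
- $\Theta=\sqrt d\,w\cdot X+N(0,\beta^2)$ modulo 1, for a hidden unit vector $w$.

For any fixed $a>0$, an algorithm for $\mathrm{CLWE}(d^{-a})$ with polynomial bit complexity gives polynomial-time quantum algorithms approximating the lattice problems GapSVP and SIVP within polynomial factors [5].

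**Theorem 4.3.** *Fix $\sigma>0$ and let $\xi$ be standard normal. Consider algorithms that receive one report at each example and ask no other questions. Suppose such an algorithm meets the conclusion of Theorem 4.1 in polynomial time, with $\varepsilon=1/10$, for all mixtures of $2d+1$ Gaussians with a common covariance. Then, for some constant $a$, $\mathrm{CLWE}(d^{-a})$ is solvable in polynomial time in the same model of computation.*

The proof is in Section 6.

## 5. Proof of the Polynomial Bound

The overall plan, a query-based weak learner followed by boosting, is Jackson's [16]. Our frequency search adapts the guessing argument of the Goldreich–Levin algorithm [17], in Rackoff's form. Compressing polynomials one degree at a time is inspired by the implicit moment methods of [18, 13]. The test in Section 5.3 is a quantitative use of the Kac–Bernstein characterization of Gaussians. The Markov chain estimate combines the decomposition idea of Madras and Randall [19] with the Holley–Stroock perturbation argument.

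The proof has five steps.

1. We find a component's covariance within a polynomial factor.
2. We filter the examples so that nearly all survivors come from components with similar covariances.
3. We estimate the matrix logarithm of the covariance from denoising errors, and refine the covariance by descent. Adding centers gives a list of reference Gaussians.
4. Given a bounded function correlated with a Gaussian close to a reference, we construct an explicit function correlated with it.
5. We combine these explicit functions into $\hat p$.

### 5.1 Setting and Conventions

Put $L=\log(dk/\varepsilon)$ and $\gamma=N(0,I)$. It suffices to obtain error and failure probability $O(\varepsilon)$ for small $\varepsilon$, so we may take $L$ large. The letter $C$ denotes an absolute constant that may change between occurrences. Constants in a conclusion may depend on those in its hypothesis. *Polynomial* means at most $e^{CL}$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

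A component is *heavy* if its weight is at least $\varepsilon/k$, and hence at least $e^{-L}$. The other components have total weight at most $\varepsilon$. In Sections 5.2–5.5 we fix a heavy index $j$ for the analysis only. Procedures that succeed with probability $e^{-CL}$ will be repeated. A run is discarded if it exceeds its budget or must invert a singular matrix.

*Removing the noise.* We describe the algorithm as if $cp$ were available exactly. Apart from one number in Section 5.7, needed only within a factor two, it uses $cp$ only to set the biases of polynomially many coins. Each bias depends on a bounded number of values of $\log(cp)$, with a polynomial Lipschitz constant. Replace each value of $cp$ by the average of $(1+\sigma^2)e^{CL}$ reports. By Chebyshev's inequality and a union bound, the noisy and exact runs can be coupled to agree except with probability $\varepsilon$.

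We use five known facts.

**(F1)** Let $g_n$ be the degree-$n$ Hermite part of $g\in L^2(\gamma)$. For standard Gaussian vectors $X,X'$ with correlation $\rho$,

$$E\,g(X)\overline{g(X')}=\sum_n\rho^n\|g_n\|_2^2 .$$

For Lipschitz $g$, the corresponding expectation for $\nabla g$ is $\sum_n n\rho^{n-1}\|g_n\|_2^2$. A polynomial $U$ of degree $n$ in Gaussian variables satisfies $\|U\|_r\le(r-1)^{n/2}\|U\|_2$ for $r\ge2$ [20].

**(F2)** Let $F=b\cdot X+X^\top AX-\operatorname{tr}A$, with $X\sim\gamma$ and $A$ symmetric, and put $v=|b|^2+\|A\|_F^2$. Then $\log Ee^{tF}\le Ct^2v$ for $|t|\|A\|\le1/4$. Consequently $\|F\|_r\le C(\sqrt{rv}+r\|A\|)$ for $r\ge2$.

**(F3)** For positive definite matrices define

$$\Psi(A,B)=\tfrac12\log\det\tfrac{A+B}2-\tfrac14\log\det(AB).$$

This quantity is invariant under linear changes of coordinates, and $\sqrt\Psi$ is a metric [21]. Also $\int\sqrt{N(a,A)N(b,B)}\le e^{-\Psi(A,B)}$, with equality if $a=b$. If $\Sigma$ has eigenvalues $\lambda_i$, then

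$$\Psi(I,\Sigma)=\tfrac12\sum_i\log\cosh(\tfrac12\log\lambda_i)\asymp\sum_i\min\{\log^2\lambda_i,\ |\log\lambda_i|\}. \tag{3}$$

**(F4)** Let $Y=X+\sqrt s\,W$ with $W\sim\gamma$ independent of $X$, and let $m_{\nu,s}(Y)$ be the posterior mean under the prior $\nu$. For laws with finite second moments, the mismatched estimation formula [22] gives

$$\int_0^\infty E_{X\sim\nu}|m_{\nu,s}(Y)-m_{\nu',s}(Y)|^2\,\frac{ds}{s^2}\le2\,\mathrm{KL}(\nu\|\nu').$$

**(F5)** For a Gaussian target with precision between $\beta I$ and $I$, random-walk Metropolis with increments $N(0,I/d)$ has spectral gap at least $\beta/(Cd)$ [23].

### 5.2 A Rough Scale

**Lemma 5.1.** *At polynomial cost one can produce a matrix $S_0$ that satisfies $\Sigma_j\preceq S_0\preceq e^{25L}\Sigma_j$ with probability at least $e^{-L}/2$.*

*Proof.* Draw an example $X_0$ and $\lceil e^{4L}\rceil$ further pairs of examples. For the difference $v$ of each pair, draw $t$ uniformly from $[0,e^{-2L}]$ and accept $v$ with probability

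$$\min\{1,\ e^{2L}p(X_0+tv)/p(X_0)\}.$$

Let $S_0$ be the sum of $vv^\top$ over the accepted vectors. For the analysis, condition on $X_0$ coming from $G_j$, and use coordinates in which $G_j=\gamma$.

With probability at least $0.9$, all of the following hold:

- At least $100d$ pairs come entirely from $G_j$.
- The first $100d$ of them satisfy $I\preceq\sum vv^\top\preceq CdI$.
- $|X_0|^2\le Cd$ and $p(X_0)\le100\gamma(X_0)$.

The second statement is the usual singular value bound for Gaussian matrices, and the third is Markov's inequality. For these $100d$ vectors,

$$p(X_0+tv)\ge e^{-L}\gamma(X_0+tv)\ge e^{-L-1}\gamma(X_0).$$

They are therefore all accepted, and $S_0\succeq I$.

Now fix $v$ with $|v|>e^{10L}$, and let $A=\{x:|x\cdot v|\le L|v|\}$. Since $p\ge e^{-L}\gamma$, the probability of accepting $v$ is at most

$$\gamma(A^c)+e^{3L}P_{Y\sim p,\,t}(Y-tv\in A)\le2e^{-L^2/2}+\frac{2Le^{5L}}{|v|}\le3Le^{-5L}.$$

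Here we used that, for fixed $Y$, the admissible $t$ form an interval of length at most $2L/|v|$. With probability at least $0.9$ no such vector is accepted, and then $S_0\preceq e^{25L}I$. ∎

### 5.3 Isolating Similar Covariances

Call $l$ *near* if $\Psi(\Sigma_l,\Sigma_j)\le52L$, and *far* otherwise.

Let $U$ reflect a triple $\mathbf x=(x_1,x_2,x_3)$ through its centroid:

$$(U\mathbf x)_i=\tfrac23(x_1+x_2+x_3)-x_i .$$

This orthogonal involution preserves $G^{\otimes3}$ for every Gaussian $G$. Draw examples $X_1,X_2$ and define

$$\varrho(x)=\frac{p^{\otimes3}(U(X_1,X_2,x))}{p^{\otimes3}(X_1,X_2,x)},\qquad \chi=\max\{e^{-5L},\min\{1,e^{2L}\sqrt\varrho\}\}.$$

Let $\nu\propto p\chi$, and write $\nu=\sum_l\bar w_l\nu_l$ with probability densities $\nu_l\propto G_l\chi$. The bounds on $\chi$ give $\mathrm{KL}(\nu_l\|G_l)\le5L$.

**Lemma 5.2.** *With probability at least $e^{-2L}/2$,*

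$$\int p\chi\ge e^{-L}/2\qquad\text{and}\qquad\sum_{l\ \mathrm{far}}\bar w_l\le4e^{-4L}.$$

*Proof.* Condition on $X_1,X_2$ coming from $G_j$. If also $x\sim G_j$, then $\varrho\ge w_j^3G_j^{\otimes3}/p^{\otimes3}$. By Markov's inequality, $\chi(x)=1$ except with probability $e^{-L}$. So the first claim fails with probability at most $2e^{-L}$.

Next let $x\sim G_l$, and use coordinates in which $\Sigma_j=I$. The reflected triple has covariance

$$A=I+uu^\top\otimes(\Sigma_l-I),\qquad u=(\tfrac23,\tfrac23,-\tfrac13).$$

Changing the sign of its second member gives a covariance $A'$ of the same form, with a unit vector $u'$ such that $u\cdot u'=1/9$. The nonzero eigenvalues of $(uu^\top+u'u'^\top)/2$ are $4/9$ and $5/9$. Summing over the eigenvalues $\lambda$ of $\Sigma_l$,

$$\Psi(A,A')=\sum\tfrac12\log\Big(1+\frac{20(\lambda-1)^2}{81\lambda}\Big)\ge\sum\tfrac14\log\Big(1+\frac{(\lambda-1)^2}{4\lambda}\Big)=\Psi(\Sigma_l,\Sigma_j).$$

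A block-diagonal covariance $D$ is unaffected by the sign change, so $\Psi(A,D)=\Psi(A',D)$. The triangle inequality in (F3) then gives $\Psi(A,D)\ge\Psi(\Sigma_l,\Sigma_j)/4$.

The mixture $p^{\otimes3}$ has $k^3$ components, all with block-diagonal covariance. Bound the denominator of $\varrho$ below by $w_j^2w_l\,G_j\otimes G_j\otimes G_l$, and use subadditivity of the square root in the numerator. This gives

$$w_l\,E\sqrt{\varrho(x)}\le e^Lk^3e^{-\Psi(\Sigma_l,\Sigma_j)/4}.$$

Thus $\sum_{l\ \mathrm{far}}w_l\int G_l\,e^{2L}\sqrt\varrho$ has expectation at most $e^{-6L}$. Except with probability $e^{-L}$, it follows that $\sum_{l\ \mathrm{far}}w_l\int G_l\chi\le2e^{-5L}$. Divide by $\int p\chi$. ∎

In Sections 5.4 and 5.5 we analyze a run in which the conclusions of both lemmas hold. In particular, $\nu$ can be sampled at polynomial cost by accepting each example $x$ with probability $\chi(x)$.

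### 5.4 Refining the Covariance

We will resample an example given a noisy copy of it. The Markov chain that does this need not mix between components.

Fix linear coordinates, a point $y$ and $s>0$. Write the posterior as

$$\pi(x)\propto p(x)\chi(x)e^{-|x-y|^2/(2s)},\qquad\pi=\sum_l\pi_l\rho_l,$$

where $\rho_l$ is the probability density arising from component $l$ and $\pi_l$ is its weight. Put $J=e^{CL}S_0^{-1}+s^{-1}I$. Let $K$ be lazy random-walk Metropolis for $\pi$, with increments $N(0,(dJ)^{-1})$. Define

$$\mathcal V(\phi)=\sum_{l\ \mathrm{near}}\pi_l\operatorname{Var}_{\rho_l}\phi .$$

**Lemma 5.3.** *Let $X\sim\pi$, and let $X'$ be obtained from $X$ by $n$ steps of $K$. For real $\phi\in L^2(\pi)$,*

$$\mathcal V(K^n\phi)\le e^{CL}n^{-1}\operatorname{Var}_\pi\phi, \tag{4}$$

$$\mathcal V(\phi)-e^{CL}n^{-1/2}\operatorname{Var}_\pi\phi\le\tfrac12E(\phi(X)-\phi(X'))^2\le\operatorname{Var}_\pi\phi. \tag{5}$$

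*The same holds with $\chi$ replaced by 1.*

*Proof.* If $\kappa$ is the increment density, the Dirichlet form of $K$ is

$$\mathcal E_\pi(\phi)=\tfrac14\iint\min\{\pi(x),\pi(x')\}\,\kappa(x-x')\,(\phi(x)-\phi(x'))^2\,dx\,dx' .$$

It follows that $\mathcal E_\pi\ge\sum_l\pi_l\mathcal E_{\rho_l}$.

For near $l$, (3) and Lemma 5.1 place $\Sigma_l^{-1}+s^{-1}I$ between $e^{-CL}J$ and $J$. If $\chi=1$, then (F5) gives $\mathcal E_{\rho_l}\ge e^{-CL}\operatorname{Var}_{\rho_l}$. Reweighting by a function with values in $[e^{-5L},1]$ loses at most a factor $e^{5L}$ in this inequality. Hence $\mathcal V\le e^{CL}\mathcal E_\pi$.

Center $\phi$ and work in $L^2(\pi)$. The spectrum of $K$ lies in $[0,1]$, so

$$\mathcal E_\pi(K^n\phi)=\langle\phi,K^{2n}(I-K)\phi\rangle\le\|\phi\|^2/n .$$

This proves (4). The middle term of (5) equals $a=\langle\phi,(I-K^n)\phi\rangle\le\|\phi\|^2$. Since $\sqrt{\mathcal V}$ is a seminorm bounded by $\|\cdot\|$,

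$$\sqrt{\mathcal V(\phi)}\le\|(I-K^n)\phi\|+\sqrt{\mathcal V(K^n\phi)}\le\sqrt a+\sqrt{\mathcal V(K^n\phi)}.$$

Squaring and using (4) proves (5). ∎

Put $T=e^{2L}$. For $X$ with law $\alpha$, define

$$M_\alpha(s)=E\operatorname{Cov}(X\mid X+\sqrt s\,W),\qquad H(\alpha)=\int_{e^{-T}}^{e^T}M_\alpha(s)\frac{ds}{s^2}-TI .$$

Since $0\preceq M_\alpha(s)\preceq sI$, we have $\|H(\alpha)\|\le T$. For a Gaussian, direct integration gives

$$H(N(\mu,\Sigma))=\log(\Sigma+e^{-T}I)-\log(I+e^{-T}\Sigma). \tag{6}$$

Thus $H$ extends the logarithm of the covariance to other laws. The next lemma shows that it is stable, with no dependence on dimension or conditioning.

**Lemma 5.4.** *If $G$ is Gaussian and $\mathrm{KL}(\alpha\|G)\le CL$, then every symmetric $\Gamma$ with $\|\Gamma\|\le1$ satisfies*

$$|\langle\Gamma,H(\alpha)-H(G)\rangle|\le C(L+\sqrt L\,\|\Gamma\|_F). \tag{7}$$

*Proof.* Let $G=N(\mu,\Sigma)$. The error of its posterior mean is

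$$e_s=X-m_{G,s}(Y)=s(sI+\Sigma)^{-1}(X-\mu)-\sqrt s\,\Sigma(sI+\Sigma)^{-1}W .$$

By orthogonality, $E_\alpha e_se_s^\top-M_\alpha(s)$ is the second moment matrix of $m_{\alpha,s}(Y)-m_{G,s}(Y)$. By (F4), its integral against $s^{-2}ds$ has trace at most $CL$.

Put $Z=\Sigma^{-1/2}(X-\mu)$ and $B_s=\Sigma^{1/2}(sI+\Sigma)^{-1}$. Then

$$E_\alpha e_se_s^\top-M_G(s)=s^2B_s(E_\alpha ZZ^\top-I)B_s .$$

It therefore remains to bound $|E_\alpha F|$, where

$$F=Z^\top\Gamma'Z-\operatorname{tr}\Gamma',\qquad\Gamma'=\int_{e^{-T}}^{e^T}B_s\Gamma B_s\,ds .$$

We have $\int_0^\infty B_s^2\,ds=I$, so $\|\Gamma'\|\le1$. In an eigenbasis of $\Sigma$, passing from $\Gamma$ to $\Gamma'$ multiplies each entry by a number in $[0,1]$, by Cauchy–Schwarz. Hence $\|\Gamma'\|_F\le\|\Gamma\|_F$.

The Donsker–Varadhan inequality and (F2) give $tE_\alpha F\le CL+Ct^2\|\Gamma\|_F^2$ for $|t|\le1/4$. Take $t=\pm\min\{1/4,\sqrt L/\|\Gamma\|_F\}$. ∎

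**Proposition 1.** *At polynomial cost one can produce a matrix $S$ that satisfies $\Psi(S,\Sigma_j)\le CL$ with probability at least $1/2$.*

*Proof.* Start from $S=S_0$. We describe one update in coordinates where the current $S$ is $I$.

*Estimating the logarithm.* For a given $s$, draw $X\sim\nu$ and put $Y=X+\sqrt sW$. Obtain $X'$ by polynomially many steps of $K$ from $X$, with $y=Y$. Let

$$D(s)=\tfrac12E(X-X')(X-X')^\top,\qquad H^*=\int_{e^{-T}}^{e^T}D(s)\frac{ds}{s^2}-TI .$$

When $\log s$ is uniform on $[-T,T]$, the matrix $T(X-X')(X-X')^\top/s-TI$ has mean $H^*$. Its second moment is polynomial, because $X-Y$ and $X'-Y$ both have law $N(0,sI)$. Averaging fresh copies gives $\hat H$ with $\|\hat H-H^*\|_F\le1$, with any prescribed inverse-polynomial failure probability.

Put $\bar M=\sum_l\bar w_lM_{\nu_l}$. Apply (5) to linear functions, average over $Y$, and use Lemma 5.2 for the far components. With enough steps of the chain,

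$$-5e^{-4L}sI\preceq D(s)-\bar M(s)\preceq M_\nu(s)-\bar M(s).$$

By the law of total covariance and (F4), the right side is positive semidefinite, and its integral against $s^{-2}ds$ has trace at most

$$2\sum_l\bar w_l\,\mathrm{KL}(\nu_l\|\nu)\le2\log k .$$

Since $dT\le e^{3L}$, the matrix $H^*-\sum_l\bar w_lH(\nu_l)$ has trace norm at most $3L$.

For near $l$, translate $G_l$ and $G_j$ to have mean zero, which does not change $H$. Their normalized geometric mean has relative entropies to them that sum to $2\Psi(\Sigma_l,\Sigma_j)\le104L$. Apply Lemma 5.4 to these two pairs and to the original pair $(\nu_l,G_l)$. It shows that $H(\nu_l)-H(G_j)$ obeys the bound in (7). The far terms of $\sum_l\bar w_l(H(\nu_l)-H(G_j))$ have total trace norm at most 1.

As long as $\Psi(I,\Sigma_j)\le CdL$, (3) gives $\|\log\Sigma_j\|\le T/2$. Then (6) and the preceding bounds yield

$$|\langle\Gamma,\hat H-\log\Sigma_j\rangle|\le C(L+\sqrt L\,\|\Gamma\|_F)\qquad\text{whenever }\|\Gamma\|\le1. \tag{8}$$

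*Descent.* Replace $S=I$ by $e^{\tau\hat H}$, where $\tau=1/(dT^2)$. Put $\psi(t)=\Psi(e^{t\hat H},\Sigma_j)$ and $\Gamma=(\Sigma_j-I)(\Sigma_j+I)^{-1}$. Differentiation gives

$$\psi'(0)=-\tfrac14\langle\Gamma,\hat H\rangle,\qquad\psi''(t)\le\tfrac12\|\hat H\|_F^2\le2dT^2 .$$

By (3) and the inequalities $\frac12\tanh^2x\le\log\cosh x\le x\tanh x$,

$$\|\Gamma\|_F^2\le4\psi(0)\le\langle\Gamma,\log\Sigma_j\rangle .$$

So (8) gives $\psi'(0)\le-\psi(0)/2+CL$, and therefore

$$\psi(\tau)\le(1-\tau/2)\psi(0)+C\tau L .$$

Initially $\Psi\le7dL$. By induction the condition $\Psi\le CdL$ persists, and after $\lceil CL/\tau\rceil$ updates we have $\Psi\le CL$. ∎

### 5.5 Reference Gaussians

Use coordinates in which a successful output of Proposition 1 is $S=I$. The component $G_j$ may still be much wider than $\gamma$ in a few directions, so we split it into pieces.

Obtain $\Sigma'$ from $\Sigma_j$ by replacing each eigenvalue above $3/2$ by 1. A draw from $G_j$ can be generated as

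$$\theta\sim N(\mu_j,\Sigma_j-\Sigma'),\qquad X\sim N(\theta,\Sigma').$$

**Lemma 5.5.** *From this $X$ one can compute, at polynomial cost, a point $\hat\theta$ with $|\hat\theta-\theta|\le C\sqrt L$ except with probability $\varepsilon$.*

*Proof.* Put $Y=X+W$, and use the chain $K$ with $\chi=1$, $s=1$ and $y=Y$. Let $\hat X$ be the average endpoint of polynomially many independent runs from $X$, each of polynomial length $n$. Return $\hat\theta=2\hat X-Y$.

Put $\tilde G_l=G_l*\gamma$. The Gaussian $\rho_l$ has covariance at most $I$. By Tweedie's formula, its mean is $m_l(y)=y+\nabla\log\tilde G_l(y)$. We first show that

$$\int\sqrt{\tilde G_l\tilde G_j}\;e^{|m_l-m_j|^2/32}\le1\qquad\text{for every }l. \tag{9}$$

Write $\sqrt{\tilde G_l\tilde G_j}=\beta\bar G$ with $\bar G$ a Gaussian density. In a coordinate $z$ that standardizes $\bar G$, write

$$F=\tfrac12\log(\tilde G_l/\tilde G_j)=\text{const}+b\cdot z+\tfrac12z^\top Az .$$

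Since $\beta Ee^{\pm F}=1$, we have $\|A\|<1$. With $v=|b|^2+\|A\|_F^2$,

$$\beta^{-2}=\det(I-A^2)^{-1/2}\,e^{b^\top(I-A^2)^{-1}b}\ge e^{v/2}.$$

The precision of $\bar G$ is at most $I$, so $|m_l-m_j|\le2|b+Az|$. A Gaussian integral gives $Ee^{|b+Az|^2/8}\le e^{v/6}$, and (9) follows.

Now $\pi_l\le\sqrt{\pi_l}\le e^{L/2}\sqrt{\tilde G_l/\tilde G_j}$, and $E_{\tilde G_j}\pi_j^{-1}=w_j^{-1}$. By (9) and Markov's inequality, except with probability $2e^{-2L}$ over $Y\sim\tilde G_j$,

$$\sum_l\pi_le^{|m_l-m_j|^2/32}\le e^{4L}\qquad\text{and}\qquad\pi_j\ge e^{-3L}.$$

On this event, every unit vector $u$ and every $t>0$ satisfy

$$\int e^{tu\cdot(x-m_j)}\pi(dx)\le e^{t^2/2}\sum_l\pi_le^{t|m_l-m_j|}\le e^{4L+9t^2}.$$

Stationarity gives $\rho_jK^n\le e^{3L}\pi$. By Jensen's inequality with $t=\sqrt L$, the mean of $\rho_jK^n$ is within $16\sqrt L$ of $m_j$.

Apply (4) to the coordinate functions and average over $Y$. The expected endpoint given $(X,Y)$ differs from the mean of $\rho_jK^n$ by at most $e^{CL}/n$ in mean square. The endpoint's variance is at most $e^Ld$ on average. In both bounds, conditioning on component $j$ costs at most a factor $e^L$. Thus enough steps and runs give $|\hat X-m_j|\le17\sqrt L$, except with probability $3e^{-2L}$.

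Finally, $2m_j(Y)-Y-\theta$ is a centered Gaussian vector with independent coordinates in an eigenbasis of $\Sigma_j$. For an eigenvalue $\lambda\le3/2$, the variance is $(\lambda-1)^2/(\lambda+1)$. For any other eigenvalue it is at most 16, because the vector equals $2(m_j-X)+(X-\theta)-W$. By (3), the variances sum to at most $CL$. Its norm is therefore at most $C\sqrt L$ except with probability $e^{-2L}$. ∎

Say that a Gaussian $G$ is *close* to a Gaussian $R$ if, in affine coordinates where $R=\gamma$, we have $G=N(\mu,\Sigma)$ with

$$\Sigma\preceq\tfrac32I,\qquad|\mu|^2+\Psi(I,\Sigma)\le C_0L. \tag{10}$$

Here $C_0$ is a sufficiently large absolute constant.

**Proposition 2.** *At polynomial cost one can produce Gaussians $R_1,\dots,R_N$ such that the following holds with probability at least $1-\varepsilon$. The density $p$ is a possibly continuous mixture of Gaussians, all but mass $5\varepsilon$ of which are close to some $R_i$. Moreover, for $q=N^{-1}\sum_iR_i$ and a known polynomial $M\ge N$,*

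$$\int(p-Mq)_+\le6\varepsilon. \tag{11}$$

*Proof.* Repeat Sections 5.2–5.4 polynomially many times, so that every heavy $j$ has a successful run except with probability $\varepsilon/2$. For each run, apply the procedure of Lemma 5.5 to polynomially many fresh examples. List all the resulting $N(\hat\theta,S)$.

Fix a heavy $j$ and a successful run. By (3), there are at most $CL$ eigenvalues above $3/2$, and their product is at most $e^{CL}$. Except with probability $\varepsilon$, the point $\theta$ lies in an ellipsoid with semiaxes $C\sqrt{L(\lambda-1)}$, indexed by these eigenvalues. A volume bound partitions it into $n\le e^{CL}$ cells of diameter at most $C\sqrt L$.

Discard the cells of probability below $\varepsilon/n$. Also discard those on which Lemma 5.5 has conditional success probability below $1/2$. The remaining cells have total probability at least $1-4\varepsilon$. For each of them, one fresh example yields a center within $C\sqrt L$ of the whole cell with probability at least $e^{-CL}$. Enough repetitions therefore serve all these cells, for all heavy $j$, except with probability $\varepsilon/2$. The corresponding pieces $N(\theta,\Sigma')$ satisfy (10). Light components account for another $\varepsilon$.

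Under (10), the value of $\log(G/\gamma)$ at $\mu+\Sigma^{1/2}Z$ is

$$\mathrm{KL}(G\|\gamma)+\mu^\top\Sigma^{1/2}Z+\tfrac12\big(Z^\top(\Sigma-I)Z-\operatorname{tr}(\Sigma-I)\big).$$

For $Z\sim\gamma$, (3) and (F2) show that this is at most $CL$ except with probability $\varepsilon$. Take $M=Ne^{CL}$ and average over the pieces to obtain (11). ∎

### 5.6 Finding a Correlated Function

In this subsection $f:\mathbb R^d\to[-1,1]$ is accessed through independent random signs with mean $f(x)$, at points $x$ of our choice. A function is *explicit* if it can be evaluated at polynomial cost without this access.

Let $X,Y\sim\gamma$ be independent and put $\zeta=(X+iY)/\sqrt2$. For a polynomial $U=\sum_\alpha U_\alpha z^\alpha$, define

$$\|U\|^2=E|U(\zeta)|^2=\sum_\alpha\alpha!\,|U_\alpha|^2,\qquad\Lambda_f(U)=E\,f(X)U(X+iY).$$

The map $U\mapsto E_YU(\cdot+iY)$ sends monomials to Hermite polynomials and is an isometry into $L^2(\gamma)$.

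Call $Q(z)=u\cdot z+\frac12z^\top Az$ *mild* if $u\in\mathbb C^d$, $A$ is real symmetric, $\|A\|\le1/2$ and $|u|^2+\|A\|_F^2\le CL$.

**Lemma 5.6.** *A mild $Q$ satisfies*

$$\|Q^r/r!\|\le(2/3)^re^{CL}\qquad\text{for all }r\ge0. \tag{12}$$

*Suppose also that $u=\mu+i(I+A)b$ with $\mu,b\in\mathbb R^d$, and let $G=N(\mu,I+A)$. If a complex function $\phi$ has $|\phi|\le1$ and $|\int\phi\,e^{ib\cdot x}G|\ge e^{-CL}$, then $|\Lambda_\phi(Q^r/r!)|\ge e^{-CL}$ for some $r\le CL$.*

*Proof.* For complex $t$ with $|t|=3/2$, diagonalize $A$ and integrate coordinate by coordinate. Since $|t|\|A\|\le3/4$,

$$\|e^{tQ}\|^2\le\det(I-\tfrac94A^2)^{-1/2}e^{9|u|^2}\le e^{CL}.$$

Cauchy's estimate in $t$ gives (12).

The Hermite coefficients of $e^{ib\cdot x}G/\gamma\in L^2(\gamma)$ have generating function

$$\int e^{z\cdot x-z\cdot z/2}e^{ib\cdot x}G(x)\,dx=\beta e^{Q(z)},\qquad\beta=\int e^{ib\cdot x}G .$$

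Hence $\int\phi e^{ib\cdot x}G=\beta\sum_r\Lambda_\phi(Q^r/r!)$, with $|\beta|\le1$. By (12), the terms beyond a large multiple of $L$ contribute less than half of the assumed lower bound. One of the earlier terms is therefore large. ∎

The polynomial $Q^r$ may have $d^{\Omega(L)}$ coefficients. The next lemma searches for a substitute one factor at a time, retaining only a subspace of polynomial dimension.

**Lemma 5.7.** *Suppose $|\Lambda_f(Q^r/r!)|\ge e^{-CL}$ for some unknown mild $Q$ and some $r\le m=\lceil CL\rceil$. At polynomial cost one can produce an explicit $g:\mathbb R^d\to[-1,1]$ that satisfies $E_\gamma fg\ge e^{-CL}$ with probability at least $e^{-CL}$.*

*Proof.* All polynomials below have degree at most $2m$. The tolerance $\eta=e^{-CL}$ will be chosen last.

*Probes.* Define

$$\ell_x(U)=E\,f\big((X+x)/\sqrt2\big)\,U(2\zeta).$$

This functional is real on real polynomials and has norm at most $4^m$. With primes denoting independent copies,

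$$\Lambda_f(UV)=E\,\ell_{X'}(U)\,V(2\zeta'). \tag{13}$$

To check (13), take $U=e^{a\cdot z}$ and $V=e^{b\cdot z}$. Both sides equal $Ef(X+a+b)$, and we differentiate at $a=b=0$.

Draw $x_1,\dots,x_n\sim\gamma$. The average of $\ell_{x_i}\otimes\ell_{x_i}$ has mean square Hilbert–Schmidt error at most $4^{4m}/n$. For a polynomial $n$, with probability at least $0.9$, it follows that

$$E|\ell_{X'}(U)|^2\le\max_i|\ell_{x_i}(U)|^2+\eta^2\|U\|^2\qquad\text{for all }U. \tag{14}$$

*Construction.* Let $\mathcal W_0$ be the real constants. For $s=1,\dots,m$, let $\mathcal U_s$ be spanned by the products of $\mathcal W_{s-1}$ with monomials of degree one or two. Inductively its dimension is at most $2d^2n$.

Estimate $\|U\|^2$ and each $\ell_{x_i}(U)$ on $\mathcal U_s$ by fresh sample averages, taking real parts in the latter. By (F1), $E|U(\zeta)|^4\le9^{2m}\|U\|^4$. Chebyshev's inequality, applied in an orthonormal basis, shows that polynomially many samples give the following at all steps with probability at least $0.9$:

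- The empirical norm is within a factor $\sqrt2$ of $\|\cdot\|$ on $\mathcal U_s$.
- The estimated functionals satisfy $|\hat\ell_i(U)-\ell_{x_i}(U)|\le\eta\|U\|$ on $\mathcal U_s$.

Let $\mathcal W_s$ be the empirical orthogonal complement of $\bigcap_i\ker\hat\ell_i$ in $\mathcal U_s$, so that $\dim\mathcal W_s\le n$. Store an empirically orthonormal basis through its coefficients in the spanning products. All basis elements can then be evaluated layer by layer at polynomial cost.

Let $\Pi_s$ be the empirical projection onto $\mathcal W_s$, extended complex-linearly. Both $\Pi_s$ and $I-\Pi_s$ have norm at most 2. By (13) and (14), every $v$ in the range of $I-\Pi_s$ satisfies

$$|\Lambda_f(vV)|\le2\cdot4^m\eta\,\|v\|\,\|V\|. \tag{15}$$

*The correlation survives.* For $\deg U\le2s$ and $1\le s\le m$, Hölder's inequality, (F1) and (F2) give

$$\|QU\|\le\|Q(\zeta)\|_{2s+2}\,\|U(\zeta)\|_{2+2/s}\le C\sqrt{sL}\,\|U\|.$$

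Define $u_0=1$, $u_s=\Pi_s(Qu_{s-1})/s$ and $v_s=(I-\Pi_s)(Qu_{s-1})/s$. Then

$$\|u_s\|,\ \|v_s\|\le(CL)^{s/2}/\sqrt{s!}\le e^{CL},$$

with constants independent of $\eta$. Telescoping gives

$$\frac{Q^r}{r!}=u_r+\sum_{s=1}^r\frac{s!}{r!}Q^{r-s}v_s .$$

Since $s!/r!\le1/(r-s)!$, (12) and (15) bound the value of $\Lambda_f$ on the sum by $e^{CL}\eta$. Choose $\eta$ so that this is at most half of the assumed correlation. Then $|\Lambda_f(u_r)|\ge e^{-CL}$.

Expanding $u_r$ in the stored basis, we find a basis element $U$ of $\mathcal W_r$ such that, after a possible change of sign, $\|U\|\le2$ and $\Lambda_f(U)\ge\delta=e^{-CL}$. The algorithm guesses $r$, the element and the sign.

*Making it bounded.* The function $\phi(x,y)=\operatorname{Re}U(x+iy)$ satisfies $Ef(X)\phi(X,Y)\ge\delta$ and $E\phi^2\le4^{m+1}$. Clip it to $[-B,B]$, with $B=2\cdot4^{m+1}/\delta$. This changes the correlation by at most $\delta/2$.

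Draw $y\sim\gamma$ once, and let $g$ be the clipped function $\phi(\cdot,y)$ divided by $B$. Its correlation with $f$ is at most 1 and has mean at least $\delta/(2B)$. It is therefore at least $\delta/(4B)$ with probability at least $\delta/(4B)$. ∎

A Gaussian satisfying (10) may be very narrow in some directions. We express this narrowness through frequencies and locate one of them.

**Proposition 3.** *Suppose $E_Gf\ge\varepsilon$ for some unknown $G$ close to a given $R$. At polynomial cost one can produce an explicit $g:\mathbb R^d\to[-1,1]$ that satisfies $E_Rfg\ge e^{-CL}$ with probability at least $e^{-CL}$.*

*Proof.* Take $R=\gamma$ and $G=N(\mu,\Sigma)$. Obtain $\Sigma_1$ by replacing each eigenvalue below $1/2$ by 1, and put $G^\circ=N(\mu,\Sigma_1)$. By (3) and (10), $\|\Sigma_1-I\|\le1/2$ and $\|\Sigma_1-I\|_F^2\le CL$. Moreover,

$$G(x)=\beta\,G^\circ(x)\,E_\omega e^{-i\omega\cdot(x-\mu)},\qquad\omega\sim N(0,\Sigma^{-1}-\Sigma_1^{-1}),$$

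where $\beta=(\det\Sigma_1/\det\Sigma)^{1/2}$ and $E|\omega|^2$ are polynomial. Hence there is an $\omega$ with

$$|\omega|\le e^{CL},\qquad\Big|\int fe^{-i\omega\cdot x}G^\circ\Big|\ge e^{-CL}. \tag{16}$$

*Smoothing.* Put $\tilde f=f*N(0,\tau^2I)$ and $\phi=\tilde fe^{-i\omega\cdot x}$. Translation by $v$ changes $e^{-i\omega\cdot x}G^\circ$ by at most $(|\omega|+2)|v|$ in $L^1$. For a small enough $\tau=e^{-CL}$, we therefore have

$$|\phi|\le1,\qquad|\nabla\phi|\le e^{CL},\qquad\Big|\int\phi\,G^\circ\Big|\ge e^{-CL}.$$

By Lemma 5.6 with $b=0$, the Hermite part of $\phi$ of degree at most $CL$ has norm at least $e^{-CL}$. So

$$\sum_n2^{-n}\|\phi_n\|_2^2\ge e^{-CL}. \tag{17}$$

Both $\tilde f(x)=Ef(x+\tau W)$ and $\nabla\tilde f(x)=\tau^{-1}E[f(x+\tau W)W]$ can be estimated to inverse-polynomial accuracy by sampling.

*Locating the frequency.* Let $m=\lceil CL\rceil$ with a large constant. Draw $X_0,\dots,X_m\sim\gamma$ and a vector $\varphi$ of $m$ uniform angles. For $a\in\{\pm1\}^m$ put

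$$Z_a=\frac{X_0}{\sqrt2}+\frac1{\sqrt{2m}}\sum_{i=1}^ma_iX_i,$$

and define

$$A=2^{-m}\sum_ae^{-ia\cdot\varphi}\tilde f(Z_a),\qquad V=2^{-m}\sum_ae^{-ia\cdot\varphi}\nabla\tilde f(Z_a).$$

The angles $\vartheta_i=\omega\cdot X_i/\sqrt{2m}-\varphi_i$, taken modulo $2\pi$, are uniform and independent of all the $X_i$. Condition on the event that every $\vartheta_i$ lies in $[-\pi/4,\pi/4]$, which has probability $4^{-m}$. Up to a common phase, $A$ and $V-i\omega A$ are the averages of $e^{ia\cdot\vartheta}\phi(Z_a)$ and $e^{ia\cdot\vartheta}\nabla\phi(Z_a)$.

If $a$ and $a'$ differ in $h$ places, then $Z_a$ and $Z_{a'}$ have correlation $1-h/m$, and $Ee^{i(a-a')\cdot\vartheta}=(2/\pi)^h$. By (F1),

$$E|A|^2=\kappa\sum_nc_n\|\phi_n\|_2^2,\qquad E|V-i\omega A|^2=\kappa\sum_{n\ge1}nc_{n-1}\|\phi_n\|_2^2 .$$

Here $\kappa=(\frac12+\frac1\pi)^m$ and $c_n=E\rho^n$, where $m\rho$ is binomial with parameters $m$ and $\pi/(\pi+2)\approx0.61$.

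Chebyshev's association inequality gives $c_n\ge c_{n-1}/2$, and hence $c_n\ge2^{-n}$. Hoeffding's inequality for the event $\rho>3/4$ gives $c_n\le2e^{-m/30}$ for $n\ge m$. Split the second sum at $n=m$ and use (17). For $m$ a large enough multiple of $L$,

$$E|V-i\omega A|^2\le2mE|A|^2+2\kappa e^{-m/30}E_\gamma|\nabla\phi|^2\le3mE|A|^2 .$$

The variable $6m|A|^2-|V-i\omega A|^2$ is at most $6m$, and its mean is at least $3mE|A|^2\ge e^{-CL}$. So, with probability at least $e^{-CL}$,

$$|A|\ge e^{-CL}\qquad\text{and}\qquad|V/A-i\omega|\le\sqrt{6m}.$$

On this event, estimating $\operatorname{Im}(V/A)$ within 1 gives $\hat\omega$ with $|\hat\omega-\omega|^2\le CL$.

*Conclusion.* Apply Lemma 5.6 to (16), with the function $fe^{-i\hat\omega\cdot x}$ and $b=\hat\omega-\omega$. One of $f\cos(\hat\omega\cdot x)$ and $f\sin(\hat\omega\cdot x)$ satisfies the hypothesis of Lemma 5.7. Guess which, apply that lemma, and multiply its output by the same cosine or sine. ∎

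### 5.7 Assembling the Estimate

Assume the conclusion of Proposition 2.

*The reporting scale.* Draw an example $X$, and compute a number $t$ within a factor two of $cp(X)/q(X)$. By (11), $P_p(p>2Mq)\le12\varepsilon$. Also $P_p(p<\varepsilon q)\le\varepsilon$. Thus $t/c\in[\varepsilon/2,4M]$ except with probability $13\varepsilon$. We use the bridge sampling identity [24]

$$c\,E_p\min\{1,tq/(cp)\}=t\,E_q\min\{1,cp/(tq)\}.$$

By (11), both expectations are at least $\varepsilon/(16M^2)$. Estimating them by coin tosses gives $\hat c$ with $|c/\hat c-1|\le\varepsilon$, except with probability $\varepsilon$. Put

$$r=\min\{cp/(\hat cq),\,M\},\qquad\text{so that}\qquad\int|qr-p|\le7\varepsilon .$$

*Boosting.* We maintain an explicit $h:\mathbb R^d\to[0,M]$, initially zero. Define

$$\Phi(h)=E_q\sqrt{\varepsilon^2+(r-h)^2},\qquad f=\frac{r-h}{\sqrt{\varepsilon^2+(r-h)^2}} .$$

Then $\Phi(0)\le2$. The value $f(x)$ is an $(M/\varepsilon)$-Lipschitz function of $\log(cp(x))$, so we can supply the random signs needed in Section 5.6. Let $\delta\le\varepsilon$ be an inverse-polynomial lower bound on the correlation in Proposition 3.

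In each round, run Proposition 3 polynomially many times for every reference $R_i$. Form the candidate $u=gR_i/q$ from each output $g$, and add the candidate $u=-h$. All candidates satisfy $|u|\le M$, and those of the first kind have $E_qfu=E_{R_i}fg$.

Estimate each $E_qfu$ within $\delta/4$. If no estimate reaches $\delta/2$, stop. Otherwise choose a candidate whose estimate does, and replace $h$ by $h+\tau u$ clipped to $[0,M]$, where $\tau=\varepsilon\delta/(4M^2)$.

Clipping cannot increase $\Phi$, because $0\le r\le M$. The function $x\mapsto\sqrt{\varepsilon^2+x^2}$ has second derivative at most $1/\varepsilon$. Each update therefore lowers $\Phi$ by at least

$$\frac{\tau\delta}4-\frac{\tau^2M^2}{2\varepsilon}=\frac{\varepsilon\delta^2}{32M^2}.$$

So there are polynomially many rounds. Choose the repetitions and sample sizes so that their total failure probability is at most $\varepsilon$. Each update adds polynomial cost to the evaluation of $h$, so $h$ remains explicit.

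At termination, $-E_qfh\le\varepsilon$. Also $E_Gf<\varepsilon$ for every $G$ close to a reference, since otherwise some candidate would have passed. Proposition 2 then gives $E_pf\le6\varepsilon$. Using $|x|\le\varepsilon+x^2/\sqrt{\varepsilon^2+x^2}$, we obtain

$$E_q|r-h|\le\varepsilon+E_qf(r-h)\le\varepsilon+(E_pf+7\varepsilon)+\varepsilon\le15\varepsilon .$$

Return $\hat p=qh$, which satisfies $\int|\hat p-p|\le22\varepsilon$. To sample its normalization, draw $x\sim q$ and accept with probability $h(x)/M$. Rescaling $\varepsilon$ and restoring the noise as in Section 5.1 proves Theorem 4.1. ∎

## 6. Appendix: proof of Theorem 4.3

The reduction combines the rejection step of [5] with the noise-masking idea of Song, Zadik and Bruna [25].

Let $F(t)=\sum_{i\in\mathbb Z}e^{-8(t-i)^2}$, and let $F_d$ be the same sum over $|i|\le d$. The function $F$ has period one and values in $[1/4,1.01]$, and $\log F$ is Lipschitz. The density

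$$p_w(x)\propto\gamma(x)F_d(\sqrt d\,w\cdot x)$$

is a mixture of $2d+1$ Gaussians with common precision $I+16d\,ww^\top$.

Let $n\ge d$ be a polynomial bound on the assumed algorithm's running time. Given a pair $(X,\Theta)$, accept it with probability $F(\Theta)/2$. On acceptance, supply the example $X$ with the report $\gamma(X)F(\Theta)(1+\sigma\xi)$. With probability $1-o(1)$, $20n$ trials supply $n$ examples.

In the hidden-direction case, put $t=\sqrt d\,w\cdot X$. Replacing $F(\Theta)$ by $F_d(t)$ would give exactly the examples and reports of $p_w$, for a fixed scale $c$. Except with probability $2e^{-d/8}$ we have $|t|\le d/2$, and then $F_d(t)/F(t)=1-O(e^{-d})$. Also, the laws of $b(1+\sigma\xi)$ and $b'(1+\sigma\xi)$ are within $O_\sigma(|\log(b/b')|)$ in total variation.

Each actual trial is therefore within $O_\sigma(\beta+e^{-d/8})$ of an ideal trial. Choose $\beta=d^{-a}$ with $n\beta\to0$. The algorithm then returns $\hat p$ with $\int|\hat p-p_w|\le1/10$, with probability at least $0.9-o(1)$.

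On fresh pairs, average the statistic

$$\min\{\hat p(X)/\gamma(X),\,2\}\cos(2\pi\Theta),$$

treating an invalid or overlong evaluation of $\hat p$ as zero. If $\Theta$ is independent and uniform, the mean is zero whatever $\hat p$ is.

In the other case, $t$ modulo 1 tends to the uniform law. Since $\int_0^1F=\sqrt{\pi/8}$, we have $p_w/\gamma\le2$ for large $d$. On success, the mean is therefore at least

$$\frac{\int_0^1F(t)\cos(2\pi t)\,dt}{\int_0^1F(t)\,dt}-\frac1{10}-o(1)=e^{-\pi^2/8}-\frac1{10}-o(1)>0.18 .$$

A constant number of fresh pairs distinguishes the two cases. ∎
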